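# Optimal convergence rates of dual decomposition with low-dimensional agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine, up to logarithmic factors, how many rounds of prices are needed to solve a linearly constrained separable convex problem in which every agent has at most $m$ coupled variables. For smooth and strongly convex costs with condition number $\kappa$, reducing the error by a constant factor takes $\kappa^{1/2-1/m}$ rounds, for every fixed $m\ge2$. Under strong convexity alone, the optimal rate after $k$ rounds is $k^{-2m/(m-2)}$ for $m\geq 3$, and polylogarithmically many rounds suffice for $m\le2$. Thus the exponents of the dual fast gradient method are suboptimal in every fixed dimension. The upper bounds hold for the last primal iterate, involve no error bound constant, and depend only polylogarithmically on the number of agents. The lower bounds hold on networks of bounded degree, for all randomized price methods and even for protocols with arbitrary messages of bounded length.

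## 1 Introduction

Rate allocation, power dispatch and the control of interconnected systems lead to convex problems in which many agents with private costs share linear constraints. Dual decomposition solves such problems by announcing prices, collecting the responses of the agents and revising the prices. Each revision requires communication with the whole network, so the basic measure of efficiency is the number of rounds.

Necoara and Nedelcu [1], building on [3], analyzed dual gradient methods with locally computed step sizes. For strongly convex costs they obtained the rate $\mathcal O(1/k^2)$ in an average primal sequence and slower rates in the last iterate. For costs that are also smooth they proved global linear convergence through an error bound; see also [2]. With a coordinator that handles the constraints exactly, the fast gradient method [4] needs $\mathcal O(\sqrt\kappa\ln(1/\epsilon))$ rounds. In these estimates, as in those for partially separable functions [5, 6], separability improves the constants and leaves the exponents unchanged.

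The classical lower bounds for gradient, distributed and parallel methods [4, 7, 8, 9] use costs of growing dimension, or restrict communication to neighbors. In the applications of [1], however, the network is large and each agent is small: a source has one variable and a bus has at most two. This raises the question of what the best rate is when the dimension of the agents is fixed and their number is arbitrary.

The closest earlier work is by Dong, Jiang, Lee, Padmanabhan and Ye [10]. They minimize a sum of low-dimensional convex functions with a nearly linear total number of subgradient queries. These queries are chosen sequentially, so the resulting bound on the rounds grows polynomially with the number of agents. Scaling methods are known for scalar costs [11], with bounds that depend on the constraint matrix, and for sums of submodular functions with small supports [12]. Saddle point problems with a single low-dimensional block are treated in [13].

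*Contribution.* We answer the question in every dimension $m$. Up to logarithmic factors, the optimal complexities are as follows.

| | $m\le2$ | $m=3$ | $m=4$ | any $m\ge3$ | fast gradient |
|---|---|---|---|---|---|
| Rounds, smooth and strongly convex costs | polylogarithmic | $\kappa^{1/6}$ | $\kappa^{1/4}$ | $\kappa^{1/2-1/m}$ | $\kappa^{1/2}$ |
| Error after $k$ rounds, strongly convex costs | below every power of $1/k$ | $k^{-6}$ | $k^{-4}$ | $k^{-2m/(m-2)}$ | $k^{-2}$ |

(i) We give a deterministic, linearly convergent dual cutting plane algorithm that attains the first row. If each agent answers $B$ prices per round, the bound becomes $\max\{1,\kappa^{1/2-1/m}B^{-2/m}\}$ (Theorem 1).

(ii) A regularized version attains the second row for dual suboptimality, and for primal suboptimality and infeasibility of the last iterate (Theorem 2).

(iii) We prove matching lower bounds for all $m\ge3$ and all $B$ (Theorem 3 and Corollary 1).

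Several ingredients are borrowed. The algorithm is a level method [14]. It uses Dudley's approximation of convex bodies [15], entropy maximization as in totally corrective boosting [16], reweighting in the spirit of Clarkson [17], and queries at running averages [18]. The lower bound uses pointer chasing [19], hiding by parities as in the bounded storage model [20], and a comparison of planted and uniform inputs as in [21].

*Paper Outline.* Section 2 states the problem and the query model. Sections 3 and 4 present the algorithms and their rates. Section 5 proves the lower bounds. Section 6 discusses implementation with a common multiplier.

*Notations:* The norm $\|\cdot\|$ is Euclidean, $[x]_K$ is the projection of $x$ onto $K$, and $\tilde f$ is the conjugate of $f$. Constants hidden in $\mathcal O_m$ and $\Omega_m$ depend only on $m$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

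## 2 Problem formulation

The problem is
$$
f^*=\min_{z_i\in\mathbb R^{n_i}}\ f(z)=\sum_{i=1}^M f_i(z_i)\qquad\text{s.t.}\quad z\in X=\{z: Az=b,\ Cz\le c\}. \tag{1}
$$
Let $G$ stack $A$ and $C$, let $g$ stack $b$ and $c$, and let $G_i$ be the block column of agent $i$. Let $\mathbb D$ be the cone of multipliers whose inequality components are nonnegative. We fix an integer
$$
m\ge\max\{2,\ \operatorname{rank}G_1,\dots,\operatorname{rank}G_M\}.
$$
Any $m\ge2$ with $n_i\le m$ for all $i$ is admissible.

**Assumption 1.** Each $f_i:\mathbb R^{n_i}\to\mathbb R\cup\{+\infty\}$ is closed and $\sigma_i$-strongly convex. Problem (1) has a solution $z^*$ and a Lagrange multiplier $\lambda^*\in\mathbb D$.

**Assumption 2.** Each $f_i$ is finite and $L_i$-smooth, with $L_i/\sigma_i\le\kappa$.

A coordinator knows the constraints and the constants $\sigma_i$, and also the $L_i$ when Assumption 2 holds. It does not know the costs. In one *round* it sends at most $B$ prices to each agent. To a price $p_i$, agent $i$ replies with
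$$
z_i(p_i)=\arg\min_{z_i}\ f_i(z_i)-\langle p_i,z_i\rangle
$$
and the cost of this point. Equivalently, the reply is the value and the gradient of $\tilde f_i$ at $p_i$. We count only rounds, and the coordinator computes exactly.

Put $p_i(\lambda)=-G_i^T\lambda$, and write $z(\lambda)$ for the vector of responses to these prices. The dual function and its gradient are
$$
d(\lambda)=-\sum_i\tilde f_i(p_i(\lambda))-\langle g,\lambda\rangle,\qquad \nabla d(\lambda)=Gz(\lambda)-g .
$$
We use the quantities
$$
\|z\|_\sigma^2=\sum_i\sigma_i\|z_i\|^2,\qquad \|p\|_*^2=\sum_i\|p_i\|^2/\sigma_i,\qquad p^*=p(\lambda^*),\qquad R=\|p^*\|_* .
$$
The diagonal step size matrix $W$ of [1] satisfies $\|p(\lambda)\|_*\le\|\lambda\|_W$. Hence $R$ is at most the constant $\mathcal R$ of [1], and the infeasibility $\|[Gz-g]_{\mathbb D}\|_{W^{-1}}$ used there is at most $\operatorname{dist}_\sigma(z,X)$.

The following facts are standard. The first is a weighted form of a lemma in [1, 3].

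**Lemma 1.** *Under Assumption 1, for all $\lambda,\lambda'\in\mathbb D$,*
$$
\tfrac12\|z(\lambda)-z^*\|_\sigma^2\le f^*-d(\lambda),\qquad \|z(\lambda)-z(\lambda')\|_\sigma\le\|p(\lambda)-p(\lambda')\|_*,\qquad f^*-d(0)\le\tfrac12R^2 .
$$

*Proof.* The Lagrangian is $1$-strongly convex in $\|\cdot\|_\sigma$, is minimized at $z(\lambda)$, and is at most $f^*$ at $z^*$. This gives the first inequality. The second holds because $\tilde f_i$ is $1/\sigma_i$-smooth. Since $p^*\in\partial f(z^*)$, every $z$ satisfies $f(z)\ge f^*+\langle p^*,z-z^*\rangle+\frac12\|z-z^*\|_\sigma^2\ge f^*-\frac12R^2$, which gives the third. ∎

Our algorithm works on the normal form
$$
\Phi^*=\min_{s_i\in\mathbb R^m}\ \Phi(s)=\sum_{i=1}^MF_i(s_i)+H(s). \tag{2}
$$
Here each $F_i$ is $1$-strongly convex and $\kappa$-smooth, and is accessed through values and gradients. The function $H$ is known, closed, proper and convex, and $H(0)$ is finite.

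Under Assumptions 1 and 2 the dual problem has this form. Let the columns of $U_i$ be an orthonormal basis of the range of $G_i^T$, and set
$$
F_i(s_i)=\tilde f_i(\sqrt{L_i}\,U_is_i),\qquad H(s)=\inf\{\langle g,\lambda\rangle:\ \lambda\in\mathbb D,\ p_i(\lambda)=\sqrt{L_i}\,U_is_i\ \ \forall i\}. \tag{3}
$$
Blocks of dimension below $m$ are padded with coordinates that have cost $\frac12\|\cdot\|^2$ and are forced to zero by $H$. On $\mathbb D$ we have $\langle g,\lambda\rangle\ge-\langle z^*,p(\lambda)\rangle$. So $H$ is proper and polyhedral, $H(0)=0$, and the infimum is attained when it is finite. Every $s\in\operatorname{dom}H$ therefore yields a $\lambda\in\mathbb D$ with $d(\lambda)=-\Phi(s)$, and $\Phi^*=-f^*$.

### 2.1 Motivation

The network utility and DC optimal power flow models of [1] have $n_i=1$ and $n_i\le2$, respectively. Their local constraints can be included in the costs, and Theorem 2 solves both in polylogarithmically many rounds. In distributed predictive control a block is a whole trajectory. Theorem 3 shows that no such general guarantee is possible once blocks have three variables.

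## 3 Dual cutting plane algorithm (DCP)

Put
$$
\tau=\max\{1,\ \kappa^{1/2-1/m}B^{-2/m}\},\qquad \eta=\tau/\sqrt\kappa\in[\kappa^{-1/2},1].
$$
Then $\eta^{-(m-2)/2}\le B\tau$. The algorithm runs in phases. A phase first learns certain level sets of each $F_i$ to accuracy $\eta$, using about $\eta^{-(m-2)/2}$ queries per agent. It then reduces the gap by a constant factor in about $\eta\sqrt\kappa$ rounds. Our choice of $\eta$ balances these two costs.

We will use that a nonnegative $\kappa$-smooth function $\varphi$ satisfies
$$
\|\nabla\varphi(y)\|^2\le2\kappa\varphi(y),\qquad \varphi(y)\le2\varphi(0)+\kappa\|y\|^2. \tag{4}
$$
We also use the center of gravity method [22, Theorem 2.1]. For a continuous convex function with values in $[-V,V]$ on a convex body of dimension $n$, the best of its first $t$ query points has error at most $2V(1-1/e)^{t/n}$.

Approximating a convex body in $\mathbb R^m$ to accuracy $\eta$ takes about $\eta^{-(m-1)/2}$ cuts. The next lemma saves one dimension by allowing the body to shrink by one half.

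**Lemma 2.** *Let $\varphi:\mathbb R^m\to[0,\infty)$ be convex and $\kappa$-smooth, and let $\omega>0$ satisfy $\omega\ge\varphi(0)$. There is a procedure consisting of $\mathcal O_m(\eta^{-(m-2)/2}\ln2\kappa)$ independent runs, each of $\mathcal O_m(\ln2\kappa)$ queries, with the following property. Let $\psi$ be the maximum of the tangent planes at the queried points. If $\|y\|\le2\sqrt\omega$ and $\psi(y)\le\omega$, then there is a point $y'$ with*
$$
\varphi(y')\le2\omega,\qquad \|y/2-y'\|\le\eta\sqrt\omega .
$$

*Proof.* Replacing $\varphi(y)$ by $\varphi(\sqrt\omega\,y)/\omega$, we may assume $\omega=1$. For each coordinate $k$ and each signed power of two $\theta$ with $\eta/(4\sqrt m)\le|\theta|\le2$, consider the slice
$$
Z=\{x:\ x_k=\theta,\ \|x-\theta e_k\|\le2\},
$$
where $e_k$ is the $k$th unit vector. There are $\mathcal O_m(\ln 2\kappa)$ slices. In the hyperplane of $Z$, take a $\frac12\sqrt\eta$-net of the sphere of radius $3$ about $\theta e_k$. This sphere has dimension $m-2$, so $\mathcal O_m(\eta^{-(m-2)/2})$ points suffice.

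For each net point $\zeta$, apply the center of gravity method on $Z$ to
$$
J_\zeta(x)=\|x-\zeta\|+6\max\{0,\varphi(x)-1\}.
$$
By (4), $0\le J_\zeta\le65\kappa$ on $Z$. So $\mathcal O_m(\ln2\kappa)$ queries guarantee error at most $\eta/2$. Let $q_\zeta$ be the best query point.

If $\varphi$ is replaced by $\psi$ in $J_\zeta$, all values and subgradients used in the run remain valid, and so does the bound on the range. The error guarantee therefore holds for this modified function too. Hence every $x\in Z$ with $\psi(x)\le1$ satisfies $J_\zeta(q_\zeta)\le\|x-\zeta\|+\eta/2\le6$. For such an $x$ and all $\zeta$,
$$
\varphi(q_\zeta)\le2,\qquad \|q_\zeta-\zeta\|\le\|x-\zeta\|+\eta/2. \tag{5}
$$

Suppose $x$ has distance $\rho>0$ from the convex hull of the points $q_\zeta$. There is a unit vector $u$ parallel to $Z$ with $\langle u,x-q_\zeta\rangle\ge\rho$ for all $\zeta$. The ray from $x$ in direction $u$ meets the sphere at distance at least $1$ from $x$. Let $\zeta$ be a net point nearest to the intersection. Then $\langle u,\zeta-x\rangle\ge\frac12$, and the component of $\zeta-x$ orthogonal to $u$ has norm at most $\frac12\sqrt\eta$. Therefore
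$$
\|\zeta-x\|\le\langle u,\zeta-x\rangle+\eta/4,\qquad \|\zeta-q_\zeta\|\ge\langle u,\zeta-x\rangle+\rho .
$$
By (5), $\rho\le\eta$. Thus every point of a slice with $\psi\le1$ lies within $\eta$ of the convex set $\{\varphi\le2\}$.

Now let $\|y\|\le2$ and $\psi(y)\le1$. If $\|y\|\le\eta$, take $y'=0$. Otherwise $|y_k|\ge\eta/\sqrt m$ for some $k$. Choose $\alpha\in(\frac14,\frac12]$ such that $\alpha|y_k|$ is a power of two. Both $\alpha y$ and $2\alpha y$ lie in slices. At both points $\psi\le1$, because $\psi$ is convex and $\psi(0)\le1$. Since $y/2$ lies between them, it is also within $\eta$ of $\{\varphi\le2\}$. ∎

We now define the objects used in a phase.

**Certificates.** A *certificate* is a point $s^0\in\operatorname{dom}H$ together with affine functions $\ell_i\le F_i$ for which $\underline\Phi=\inf(\sum_i\ell_i+H)$ is finite. Its *gap* $\Gamma=\Phi(s^0)-\underline\Phi$ bounds $\Phi(s^0)-\Phi^*$. If $\Gamma=0$ we stop. Otherwise substitute $s=s^0+\sqrt\Gamma\,y$ and put
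$$
\varphi_i(y_i)=\frac{F_i(s_i)-\ell_i(s_i)}{\Gamma},\qquad h(y)=\frac{H(s)+\sum_i\ell_i(s_i)-\underline\Phi}{\Gamma},\qquad\gamma_i=\varphi_i(0).
$$
These functions are nonnegative, their sum is $(\Phi-\underline\Phi)/\Gamma$, and
$$
\sum_i\gamma_i+h(0)=1. \tag{6}
$$
Each $\varphi_i$ is $1$-strongly convex and $\kappa$-smooth. Strong convexity and $\varphi_i(y/2)\geq0$ give $\varphi_i(y)\ge\frac14\|y\|^2-\gamma_i$. The *model* $\check\varphi_i\le\varphi_i$ is the maximum of this quadratic, of zero, and of all tangent planes collected so far in the phase.

**Candidates.** Let $\delta=1/(100\kappa M\sqrt m)$ and
$$
\mathcal E=\{(y,v)\in\delta\mathbb Z^m\times\delta\mathbb Z:\ \|y\|\le3,\ 0\le v\le1\},\qquad \Lambda=1+\ln|\mathcal E| .
$$
Then $|\mathcal E|\ge8M$ and $\Lambda=\mathcal O_m(\ln2\kappa M)$. A *candidate* $(y,v)\in\mathcal E$ is *alive* for agent $i$ if $\check\varphi_i(y)\le v$.

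Let $\mathcal S=\{2^j/M:\ j=0,1,\dots\}\cap(0,4)$. The *scale* of $(y,v)$ for agent $i$ is the least $\omega\in\mathcal S$ with $\omega\ge v+\gamma_i$. It satisfies
$$
\omega\le2(v+\gamma_i)+1/M. \tag{7}
$$

**Master problem.** For probability vectors $\mu=(\mu_1,\dots,\mu_M)$ on $\mathcal E$, let $(\bar y_i,\bar v_i)$ be the mean of $\mu_i$. Let $\mathcal P_t$ be the set of all $\mu$ that are supported on the candidates alive before step $t$ and satisfy
$$
\sum_i\bar v_i+h(\bar y)\le\tfrac12. \tag{8}
$$
These sets are compact, convex and decreasing in $t$. Put $\chi(x)=x-x\ln x$, with $\chi(0)=0$. Let $S_{i\omega}(\mu)$ be the sum of $\chi(\mu_i(y,v))$ over the candidates of scale $\omega$.

> **Algorithm (DCP), one phase**
>
> Initialization: for every $i$ and every $\omega\in\mathcal S$ with $\omega\ge\gamma_i$, apply the procedure of Lemma 2 to $\varphi_i$. Set $T=\lceil600\Lambda\tau\sqrt{|\mathcal S|}\rceil$, $x^0=0$ and $Q^0_{i\omega}=0$.
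>
> For $t=1,\dots,T$, while $\mathcal P_t\ne\emptyset$:
>
> 1. Put $a^t_{i\omega}=1+Q^{t-1}_{i\omega}/(2\Lambda)$. Let $\mu^t$ maximize $V_t(\mu)=\sum_{i,\omega}a^t_{i\omega}\,\omega\,S_{i\omega}(\mu)$ over $\mathcal P_t$.
> 2. Set $x^t=\big((T+t-1)x^{t-1}+\frac12\bar y^t\big)/(T+t)$. Query each agent at $x_i^t$ and add the tangent plane $l_i^t$ to its model.
> 3. Let $\Delta^t_{i\omega}$ be the $\mu^t_i$-mass of the candidates of scale $\omega$ with $l_i^t(y)>v$. Set $Q^t_{i\omega}=Q^{t-1}_{i\omega}+\Delta^t_{i\omega}$.
>
> If $\mathcal P_t=\emptyset$ for some $t\le T+1$, keep $s^0$ and update the $\ell_i$ as in Lemma 3. Otherwise keep the $\ell_i$ and replace $s^0$ by $s^0+\sqrt\Gamma\,x^T$.

### 3.1 Linear convergence of the last iterate

We show that both outcomes of a phase reduce the gap.

**Lemma 3.** *If $\mathcal P_t=\emptyset$, then the current models yield a certificate with gap at most $\frac34\Gamma$.*

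*Proof.* Suppose that $\sum_i\check\varphi_i(x_i)+h(x)<\frac14$ for some $x$. Then $\|x_i\|^2\le5$. By (4), $0\le\check\varphi_i\le18\kappa$ on the ball of radius $4$, so $\check\varphi_i$ is $18\kappa$-Lipschitz on the ball of radius $3$.

Write $x_i$ as a convex combination of the vertices $y$ of a grid cube containing it. Give each vertex the value $v=\delta\lceil\check\varphi_i(y)/\delta\rceil$. Then
$$
v\le\check\varphi_i(x_i)+18\kappa\delta\sqrt m+\delta\le\check\varphi_i(x_i)+\frac{1}{4M}\le 1 .
$$
These candidates are alive, and the convex combinations satisfy (8). This contradicts $\mathcal P_t=\emptyset$.

Hence the coercive function $\sum_i\check\varphi_i+h$ has minimum at least $\frac14$. The optimality condition at a minimizer provides affine functions $\ell_i'\le\check\varphi_i$ with $\inf(\sum_i\ell'_i+h)\ge\frac14$. The functions $\ell_i(s_i)+\Gamma\ell'_i(y_i)$ are minorants of the $F_i$, and they raise $\underline\Phi$ by at least $\Gamma/4$. ∎

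The next lemma bounds the mass removed by the cuts. Its second estimate, which comes from the growing weights, is the source of the acceleration.

**Lemma 4.** *If $\mathcal P_{T+1}\neq\emptyset$, then the numbers $Q_{i\omega}=\sum_{t=1}^T\Delta^t_{i\omega}$ satisfy*
$$
\sum_{i,\omega}\omega\,Q_{i\omega}\le18\Lambda,\qquad\sum_{i,\omega}\omega\,Q_{i\omega}^2\le72\Lambda^2 .
$$

*Proof.* Suppose $\mu_i$ gives mass $q$ to scale $\omega$. By Jensen's inequality, $S_{i\omega}(\mu)\le|\mathcal E|\chi(q/|\mathcal E|)=q\Lambda+q\ln(1/q)$. Since $\chi$ increases on $[0,1]$ and $q\ln(1/q)\le q\ln|\mathcal E|+1/|\mathcal E|$, we get
$$
0\le S_{i\omega}(\mu)\le\min\{\Lambda,\ 2\Lambda q+1/|\mathcal E|\}. \tag{9}
$$
For $\mu\in\mathcal P_1$, the expected scales of the agents sum to at most $4$, by (6)–(8). Also $\sum_{\omega\in\mathcal S}\omega<8$. Thus $V_1(\mu^1)\le8\Lambda+8M/|\mathcal E|\le9\Lambda$.

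We have $\mu^{t+1}\in\mathcal P_t$ and $\chi'(0)=+\infty$. Optimality of $\mu^t$ therefore implies that its support contains that of $\mu^{t+1}$, and that the derivative of $V_t$ at $\mu^t$ towards $\mu^{t+1}$ is nonpositive.

For $x>0$, the tangent of $\chi$ at $x$ lies above $\chi$, and at the point $0$ it exceeds $\chi$ by exactly $x$. The distribution $\mu^{t+1}$ vanishes on the candidates removed in step $t$. Hence
$$
V_t(\mu^{t+1})\le V_t(\mu^t)-\sum_{i,\omega}a^t_{i\omega}\,\omega\,\Delta^t_{i\omega}.
$$
By (9), passing from $V_t$ to $V_{t+1}$ adds at most $\frac12\sum_{i,\omega}\omega\Delta^t_{i\omega}$. Since $a^t_{i\omega}\ge1$ and $V_{T+1}\ge0$, summation gives
$$
\sum_{t=1}^T\sum_{i,\omega}a^t_{i\omega}\,\omega\,\Delta^t_{i\omega}\le18\Lambda ,
$$
where $\mu^{T+1}$ is any element of $\mathcal P_{T+1}$. This proves the first estimate. The second follows from
$$
Q_{i\omega}^2=\sum_t(2Q^{t-1}_{i\omega}+\Delta^t_{i\omega})\Delta^t_{i\omega}\le4\Lambda\sum_ta^t_{i\omega}\Delta^t_{i\omega}. \qquad ∎
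$$

**Lemma 5.** *If $\mathcal P_{T+1}\ne\emptyset$, then the new certificate has gap at most $\frac{15}{16}\Gamma$.*

*Proof.* Fix $i$ and put $Y_i=\max_{1\le t\le T}\varphi_i(x_i^t)$. Let $(y,v)$ be a candidate of scale $\omega$ that is alive before step $t$. If it survives the step, then
$$
l^t_i(y/2)=\tfrac12\big(l_i^t(y)+l_i^t(0)\big)\le\tfrac12(v+\gamma_i).
$$
Whether or not it survives, we have $\|y\|^2\le4(v+\gamma_i)\le4\omega$, and Lemma 2 applies to $y$. Together with (4) this gives
$$
l_i^t(y/2)\le\varphi_i(y')+\|\nabla\varphi_i(x^t_i)\|\,\|y/2-y'\|\le2\omega+\tau\sqrt{2Y_i\,\omega}.
$$
Averaging over $\mu_i^t$, we obtain
$$
l_i^t(\bar y_i^t/2)\le\tfrac12(\bar v_i^t+\gamma_i)+\sum_\omega\Delta^t_{i\omega}\big(2\omega+\tau\sqrt{2Y_i\,\omega}\big). \tag{10}
$$
Since $l_i^t$ is the tangent plane at $x_i^t$, the definition of $x^t$ yields
$$
(T+t)\varphi_i(x_i^t)\le(T+t-1)\varphi_i(x_i^{t-1})+l_i^t(\bar y^t_i/2). \tag{11}
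$$

Define
$$
u_i=\frac32\gamma_i+\frac1{2T}\sum_{t=1}^T\bar v_i^t+\frac2T\sum_\omega\omega Q_{i\omega},\qquad \beta_i=\frac{\sqrt2\,\tau}{T}\sum_\omega\sqrt\omega\,Q_{i\omega}.
$$
The right side of (10) is nonnegative. Summing (11) therefore gives, for every $t\le T$,
$$
(T+t)\varphi_i(x_i^t)\le T\big(u_i+\beta_i\sqrt{Y_i}\big).
$$
Hence $Y_i\le u_i+\beta_i\sqrt{Y_i}$, so $\sqrt{Y_i}\le\sqrt{u_i}+\beta_i$. Taking $t=T$, we get
$$
\varphi_i(x_i^T)\le\tfrac12\big(u_i+\beta_i\sqrt{u_i}+\beta_i^2\big).
$$
Lemma 4, the Cauchy–Schwarz inequality and the choice of $T$ give
$$
\frac1T\sum_{i,\omega}\omega Q_{i\omega}\le0.03,\qquad\sum_iu_i\le2,\qquad\|\beta\|\le\frac{12\Lambda\tau\sqrt{|\mathcal S|}}{T}\le0.02 .
$$
Finally, $x^T=\frac1{4T}\sum_t\bar y^t$, so $h(x^T)\le\frac34h(0)+\frac1{4T}\sum_th(\bar y^t)$. Using (6) and (8),
$$
\sum_i\varphi_i(x_i^T)+h(x^T)\le\frac34+\frac18+0.03+\frac12\big(0.02\sqrt2+0.02^2\big)<\frac{15}{16}. \qquad ∎
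$$

**Theorem 1.** *For $\epsilon\in(0,1]$, Algorithm (DCP) finds a point with $\Phi(s)-\Phi^*\le\epsilon(\Phi(0)-\Phi^*)$ for problem (2) in*
$$
\mathcal O_m\Big(\max\{1,\kappa^{\frac12-\frac1m}B^{-\frac2m}\}\,\ln^3(2\kappa M)\,\ln\frac{2\kappa}\epsilon\Big)
$$
*rounds. In particular, under Assumptions 1 and 2 it finds in this many rounds a multiplier $\lambda\in\mathbb D$ with*
$$
\tfrac12\|z(\lambda)-z^*\|_\sigma^2\le f^*-d(\lambda)\le\epsilon\,(f^*-d(0)).
$$

*Proof.* To obtain the first certificate, query at $s^0=0$ and let $q_i(s_i)=F_i(0)+\langle\nabla F_i(0),s_i\rangle+\frac12\|s_i\|^2$. Let $\hat s$ minimize $\sum_iq_i+H$, and let $\ell_i$ be the tangent plane of $q_i$ at $\hat s_i$. Then $\ell_i\le q_i\le F_i$, and the gap is $\Gamma_0=\Phi(0)-\sum_iq_i(\hat s_i)-H(\hat s)$. Smoothness of the $F_i$ and convexity of $H$ give $\Phi(\hat s/\kappa)\le\Phi(0)-\Gamma_0/\kappa$. Hence $\Gamma_0\le\kappa(\Phi(0)-\Phi^*)$.

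By Lemmas 3 and 5, $\mathcal O(\ln(2\kappa/\epsilon))$ phases suffice. The initialization of a phase consists of $\mathcal O_m(|\mathcal S|B\tau\ln2\kappa)$ runs per agent, each of length $\mathcal O_m(\ln2\kappa)$. They are executed $B$ at a time, and $|\mathcal S|=\mathcal O(\ln 2M)$. The loop takes $T=\mathcal O_m(\tau\ln^{3/2}(2\kappa M))$ rounds. The last assertion follows from (3) and Lemma 1. ∎

## 4 Convergence under strong convexity alone

Without Assumption 2, we apply Algorithm (DCP) to the regularized dual function
$$
d_\epsilon(\lambda)=d(\lambda)-\frac\epsilon2\|p(\lambda)\|_*^2 .
$$
This does not require knowledge of $R$.

**Theorem 2.** *Let Assumption 1 hold, let $B=1$ and let $\epsilon\in(0,1]$. In*
$$
\mathcal O_m\big(\epsilon^{-(\frac12-\frac1m)}\ln^4(2M/\epsilon)\big)
$$
*rounds one obtains $\lambda\in\mathbb D$ and $z=z(\lambda)$ such that*
$$
f^*-d(\lambda)\le\epsilon R^2,\qquad|f(z)-f^*|\le2\epsilon R^2,\qquad\operatorname{dist}_\sigma(z,X)\le2\epsilon R,\qquad\|z-z^*\|_\sigma^2\le2\epsilon R^2 .
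$$

*Proof.* In (3), replace $L_i$ by $\sigma_i/\epsilon$ and add $\frac12\|s_i\|^2$ to $F_i$. This puts the maximization of $d_\epsilon$ in the form (2), with $\kappa=1+1/\epsilon$. Let $\hat\lambda$ be a maximizer, and put $\hat p=p(\hat\lambda)$ and $\hat z=z(\hat\lambda)$. From $d_\epsilon(\hat\lambda)\ge d_\epsilon(\lambda^*)=f^*-\epsilon R^2/2$ and $d(\hat\lambda)\le f^*$ we get $\|\hat p\|_*\le R$.

By Lemma 1 the initial error is at most $R^2/2$. Theorem 1 with accuracy $\epsilon^3$ gives a $\lambda$ with $d_\epsilon(\hat\lambda)-d_\epsilon(\lambda)\le\epsilon^3R^2/2$. Since $d\ge d_\epsilon$, the first estimate follows, and Lemma 1 then gives the fourth. Strong convexity of (2) and Lemma 1 also give
$$
\|z-\hat z\|_\sigma\le\|p(\lambda)-\hat p\|_*\le\epsilon R .
$$

Put $z'_i=\hat z_i+\epsilon\hat p_i/\sigma_i$. Then $\nabla d_\epsilon(\hat\lambda)=Gz'-g$. Optimality of $\hat\lambda$ means that $z'\in X$ and $\langle\hat\lambda,Gz'-g\rangle=0$. Since $\|z-z'\|_\sigma\le2\epsilon R$, the third estimate holds. Moreover,
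$$
f(\hat z)=d(\hat\lambda)-\langle\hat\lambda,G\hat z-g\rangle=d(\hat\lambda)-\epsilon\|\hat p\|_*^2\le f^* .
$$
As $p(\lambda)\in\partial f(z)$ and $\|p(\lambda)\|_*\le2R$, we have $f(z)\le f(\hat z)+\langle p(\lambda),z-\hat z\rangle\le f^*+2\epsilon R^2$. Conversely, $\langle p^*,z'-z^*\rangle\ge0$ because $z'\in X$. Hence $f(z)\ge f^*+\langle p^*,z-z'\rangle\ge f^*-2\epsilon R^2$. ∎

## 5 Matching lower bounds

We prove the lower bound in a communication model. In a *$B$-bit protocol*, every agent broadcasts $B$ bits per round. These bits may be any function of its own cost, of all earlier broadcasts and of shared randomness. The output is a function of the transcript and the randomness. Lemma 6 will show that, on our instances, every price method is such a protocol.

The instance hides a sequence of states in layers of agents. Each state tells where in its layer the next state is stored. The optimal solution reveals all the states, but a protocol can uncover only one per round.

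### 5.1 Construction of the hard problems

Fix $m\ge3$ and integers $B,T\ge1$. For an even integer $\nu\geq 2$, let $D$ be the least power of two with $D\ge4(2BT+\nu)$.

In this section $\eta=c_mD^{-2/(m-2)}$. We take $c_m\in(0,1)$ so small that the unit sphere of $\mathbb R^{m-1}$ contains points $e_{u,0}$, $u=1,\dots,D$, at mutual distances at least $5\sqrt{2\eta}$. Choose unit vectors $e_{u,1}$ with $\langle e_{u,0},e_{u,1}\rangle=1-\eta$.

Put $r=\lceil24\nu T/\eta\rceil$. Let $l$ be the least positive integer with $2^l\ge\max\{D,4\nu^2lr\}$, and set
$$
w=2\nu l,\qquad J=\nu wr,\qquad N=3TJ .
$$
We take the least even $\nu$ for which
$$
3Twr\,2^{-\nu}\le\tfrac16. \tag{12}
$$
Since $Twr$ is bounded by a polynomial in $BT$ and $\nu$, we have $\nu,l=\mathcal O_m(\ln2BT)$ and $D=\mathcal O_m(BT)$.

**Costs.** Write points of $\mathbb R^m$ as $(h,y)\in\mathbb R\times\mathbb R^{m-1}$, and call $h$ the *height*. Let $K_0=\{(h,y):\|y\|\le h\}$. For $a\in\{0,1\}$ put
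$$
\xi_{u,a}(h,y)=\langle e_{u,1-a},y\rangle-(1-\eta)h .
$$
This functional has norm at most $\sqrt2$, and
$$
\xi_{u,a}(1,e_{u,a})=0,\qquad\xi_{u,a}(1,e_{u,1-a})=\eta,\qquad\xi_{u,a}(1,y)\ge-2\quad\text{if }\|y\|=1. \tag{13}
$$
Call $\{x\in K_0:\xi_{u,a}(x)\ge0\}$ a *cap with address $u$*. Its nonzero points satisfy $\|y/h-e_{u,1-a}\|\le\sqrt{2\eta}$. So caps with different addresses meet only at the origin.

Each *main agent* $i$ has a private table $\theta_i\in\{0,1\}^D$ and the cost
$$
f_i(z_i)=\tfrac12\|z_i\|^2+\tfrac{\kappa-1}2\operatorname{dist}^2(z_i,K_i),\qquad K_i=\{x\in K_0:\ \xi_{u,\theta_i(u)}(x)\le0\ \ \forall u\}.
$$
Here $\sigma_i=1$ and $L_i=\kappa$. Note that $(1,e_{u,\theta_i(u)})\in K_i$ for every $u$.

**Lemma 6.** *The reply of a main agent to a price $p$ is determined by $p$ and by one entry of its table. The address of this entry depends only on $p$.*

*Proof.* We have $z_i(p)=[p]_{K_i}+(p-[p]_{K_i})/\kappa$, so it suffices to determine $[p]_{K_i}$. Let $x=[p]_{K_0}$. If $x=0$ or $x$ lies in no cap, then $[p]_{K_i}=x$.

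Otherwise all caps containing $x$ have the same address $u$. Let $x'$ be the projection of $p$ onto $K_0\cap\{\xi_{u,\theta_i(u)}\le0\}$. Either $x'=x$ or $\xi_{u,\theta_i(u)}(x')=0$. In both cases $x'$ lies in a cap with address $u$, so it satisfies the constraints of all other addresses. Hence $[p]_{K_i}=x'$. ∎

**States.** Let $\mathbb F$ be the field with $2^l$ elements. A *state* is a polynomial over $\mathbb F$ of degree less than $2\nu$, viewed also as a word of $w$ bits.

There are $J$ *positions*, divided into $wr$ *groups* of size $\nu$. Each of the $w$ bit indices is assigned to $r$ groups. Choose $2J$ distinct elements $\alpha_j,\alpha_j'\in\mathbb F$, two for each position $j$.

The main agents are the triples $(t,j,x)$, with *layer* $t\in\{1,\dots,3T\}$, position $j$ and $x\in\mathbb F$. At position $j$ of layer $t$, a state $P$ *selects* the agent $(t,j,P(\alpha_j))$ and the address given by the first $\log_2D$ bits of $P(\alpha'_j)$. By polynomial interpolation:

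- two different states select the same agent at fewer than $2\nu$ positions;
- for a uniformly random state, the agents and addresses selected in one group are independent and uniform.

**Constraints.** A *scenario* consists of states $P_1=0,P_2,\dots,P_{3T+1}$ and bits $a_{t,j}$, such that in every layer $t$ the parity of each group equals the bit of $P_{t+1}$ assigned to that group. The *vector* of the scenario is defined as follows. The agent selected by $P_t$ at position $j$ receives $(1,e_{u,a_{t,j}})$, where $u$ is the selected address. All other main agents receive $0$. We constrain the main variables to the convex hull of the scenario vectors.

This constraint has a sparse description. Form a directed graph with a node $(t,P)$ for each $t\le 3T+1$ and each possible value $P$ of $P_t$. Join $(t,P)$ to each $(t+1,P')$ by a chain of $wr$ stages, one for each group. A stage has $2^{\nu-1}$ parallel arcs, one for each choice of bits with the required parity. Scenarios are the paths from $(1,0)$ to the last level, and the vector of a scenario is a sum of vectors attached to its arcs. The convex hull is therefore a linear image of the polytope of nonnegative unit flows.

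We introduce scalar *auxiliary agents* for the arc flows, for partial sums in long equations, and for chains of copies of variables that occur repeatedly. Then every constraint involves at most three agents, and every agent occurs in at most $m$ constraints. The total number of agents satisfies $\ln M=\mathcal O_m(\ln^2 2BT)$.

The auxiliary variables are bounded on the feasible set. We give each of them the public cost $\sigma_0x^2/2$, with $\sigma_0>0$ so small that their total cost is at most $N$ on that set. Assumptions 1 and 2 hold, and $d(0)=\min f=0$.

**Distribution.** Set $P_1=0$ and draw $P_2,\dots,P_{3T+1}$ independently and uniformly. Then draw the tables uniformly, subject to the condition that these states and the table entries they select form a scenario. We call it the *true* scenario. It selects $N$ agents, and its vector lies in all the cones $K_i$. Hence
$$
f^*\le2N. \tag{14}
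$$

### 5.2 Analysis of the hard problems

**Lemma 7.** *Let $\sqrt{\kappa-1}\ge72T\nu w/\eta$. Then the height of $z_i^*$ is at least $\frac34$ for the agents selected by the true scenario, and at most $\frac14$ for the other main agents.*

*Proof.* For a truly selected agent $i$ with selected address $u$, put $\xi_i=\xi_{u,\theta_i(u)}$. Let $\Xi(z)$ be the sum of $\xi_i(z_i)$ over these $N$ agents. We evaluate $\Xi$ at the vector of a scenario with states $P'_t$, using (13).

A layer with $P_t'=P_t$ contributes $\eta$ for each bit that differs from the true one. A layer with $P'_t\ne P_t$ contributes at least $-4\nu$. If the two sequences of states differ, there is a $t$ with $P'_t=P_t$ and $P'_{t+1}\ne P_{t+1}$. In this layer at least $r$ groups have the wrong parity. Therefore $\Xi\ge\eta r-12\nu T\ge\eta r/2$. If the sequences of states agree, then $\Xi\ge0$.

Write the main part of $z^*$ as a convex combination of scenario vectors. Let $\alpha$ be the total weight of the scenarios with a wrong sequence of states. Since $\xi_i\le0$ on $K_i$, the Cauchy–Schwarz inequality and (14) give
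$$
\frac{\alpha\eta r}2\le\Xi(z^*)\le\sqrt2\sum_{i\text{ selected}}\operatorname{dist}(z_i^*,K_i)\le\sqrt{2N}\sqrt{\frac{4N}{\kappa-1}}\le\frac{3N}{\sqrt{\kappa-1}} .
$$
As $N=3T\nu wr$, we get $\alpha\le\frac14$. The heights of a scenario vector are $0$ or $1$ and depend only on its states, so the claim follows. ∎

**Lemma 8.** *Suppose a $B$-bit protocol with $T$ rounds outputs one guess for each of $P_{2T+1},\dots,P_{3T}$. The probability that at least one guess is correct is at most $\frac13$.*

*Proof.* By fixing the shared randomness, we may assume that the protocol is deterministic. Auxiliary agents have no private data, so we ignore their messages. We compare the protocol with an ideal process in which the parity conditions of layer $t$ take effect only from round $t$ on.

*The likelihood of a transcript.* Let $\pi^k$ be the transcript of the first $k$ rounds. For each agent $i$, consider the tables for which it would send its recorded messages, given the recorded earlier rounds. Let $\rho_i(\pi^k)$ be the density of this set in $\{0,1\}^D$. Let the *bias* $\beta_i(u;\pi^k)$ be the mean of $(-1)^{\theta(u)}$ over this set. The transcript equals $\pi^k$ exactly when every table lies in its set.

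Given the states, the layers are independent, and the entries selected in one layer belong to different agents. Hence
$$
\Pr(\pi^k\mid\text{states})=\prod_{t=1}^{3T}E_t(\pi^k)Z_t(\pi^k),
$$
where
$$
E_t=\prod_{i\text{ in layer }t}\rho_i,\qquad Z_t=\prod_{\text{groups}}\Big(1\pm\prod_{j\in\text{group}}\beta_{i_j}(u_j)\Big).
$$
Here $i_j$ and $u_j$ are selected by $P_t$, and the signs are given by $P_{t+1}$.

*The ideal process.* Given $\pi^{k-1}$, each of the ratios
$$
\frac{E_t(\pi^k)}{E_t(\pi^{k-1})}\qquad\text{and}\qquad\frac{E_t(\pi^k)Z_t(\pi^k)}{E_t(\pi^{k-1})Z_t(\pi^{k-1})}
$$
is a probability distribution on the messages of layer $t$ in round $k$. Call them the *uniform rule* and the *planted rule*.

The ideal process draws the states as before. In round $k$ the layers draw their messages independently. Layers $t\le k$ use the planted rule, and layers $t>k$ use the uniform rule. A layer whose planted rule has zero denominator also uses the uniform rule. In this process,
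$$
\pi^k\text{ is independent of }(P_{k+2},P_{k+3},\dots). \tag{15}
$$

Put $k_t=\min\{t-1,T\}$. By telescoping, the ratio of the real to the ideal probability is $\prod_tZ_t(\pi^{k_t})$ on every outcome of the ideal process. For numbers $|x_j|\le1$ we have $\prod_j(1+x_j)\ge1-\sum_j|x_j|$. Therefore every event $\mathcal A$ satisfies
$$
\Pr\nolimits_{\rm real}(\mathcal A)\le\Pr\nolimits_{\rm ideal}(\mathcal A)+\sum_{t}\sum_{\text{groups}}\mathbb E_{\rm ideal}\prod_{j\in\text{group}}|\beta_{i_j}(u_j;\pi^{k_t})|. \tag{16}
$$

*The biases are small.* From now on all expectations refer to the ideal process. Fix an agent $i$ in layer $t$. Write $\rho=\rho_i(\pi^{k_t})$, $\beta(u)=\beta_i(u;\pi^{k_t})$ and $Y=\ln(1/\rho)$.

During the first $k_t$ rounds this agent follows the uniform rule. It has $2^B$ possible messages, so each such round multiplies the expectation of $1/\rho_i$ by at most $2^B$. Markov's inequality gives $\Pr(Y>BT+x)\le e^{-x}$, and consequently
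$$
\big(\mathbb E\,Y^{\nu/2}\big)^{2/\nu}\le BT+\nu/2 .
$$
Apply Jensen's inequality to $\exp(\sum_u\beta(u)(-1)^{\theta(u)})$ on the set of consistent tables. This gives
$$
e^{\|\beta\|^2}\le\rho^{-1}\prod_u\cosh\beta(u)\le e^{Y+\|\beta\|^2/2}.
$$
Thus $\|\beta\|^2\le2Y$, which is Chang's inequality [23]. The average $\bar\beta_i=\frac1D\sum_u|\beta(u)|$ is at most $\sqrt{2Y/D}$, so
$$
\mathbb E\,\bar\beta_i^{\,\nu}\le\Big(\frac{2BT+\nu}D\Big)^{\nu/2}\le2^{-\nu}. \tag{17}
$$

*Conclusion.* For $t=1$ the biases in (16) vanish. For $t\ge2$, the biases of all agents in layer $t$ are determined by $\pi^{k_t-1}$ and by the messages of that layer in round $k_t$. Those messages follow the uniform rule, and $k_t-1\le t-2$. By (15), this whole family of biases is independent of $P_t$.

Conditionally on the biases, the expected product for one group is therefore
$$
\prod_{j\in\text{group}}\ \frac1{|\mathbb F|}\sum_{x\in\mathbb F}\bar\beta_{(t,j,x)}\ \le\ \frac1{\nu|\mathbb F|}\sum_{j\in\text{group}}\sum_{x\in\mathbb F}\bar\beta_{(t,j,x)}^{\,\nu}.
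$$
By (17) and (12), the double sum in (16) is at most $\frac16$.

Since $2T+1\ge T+2$, property (15) shows that each guess is correct with ideal probability $2^{-w}$. By (12), $T2^{-w}\le\frac16$. The claim now follows from (16). ∎

**Theorem 3.** *For every $m\ge3$ there is a constant $C_m$ with the following property. Let $B,T\ge1$ be integers and let*
$$
\kappa\ge C_m\,T^2(BT)^{\frac4{m-2}}\ln^6(2BT).
$$
*Then there is a distribution on problems (1), with fixed constraints and fixed constants $\sigma_i,L_i$, such that:*

*(a) Assumptions 1 and 2 hold, $n_i\le m$, and $\ln M=\mathcal O_m(\ln^22BT)$. Every constraint involves at most three agents, and every agent occurs in at most $m$ constraints.*

*(b) Every randomized method with $T$ rounds, using either $B$ prices or $B$ broadcast bits per agent and round, outputs with probability at least $\frac23$ a point $z$ such that*
$$
\|z-z^*\|_\sigma^2>\frac{f^*-d(0)}{200}\ge\frac{R^2}{400\kappa}.
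$$

*Proof.* Take the distribution of Section 5.1, which satisfies (a). We have $\nu w=\mathcal O_m(\ln^32BT)$ and $1/\eta=\mathcal O_m((BT)^{2/(m-2)})$. So the hypothesis of Lemma 7 holds when $C_m$ is large. By Lemma 6, it suffices to consider $B$-bit protocols.

Given the output $z$, mark the main agents whose height is at least $\frac12$. For each layer $t>2T$, guess a state whose set of selected agents is closest to the marked set in symmetric difference.

Suppose that $\|z-z^*\|_\sigma^2\le N/100$. By Lemma 7, at most $16N/100<TJ/2$ agents are misclassified. Hence one of the last $T$ layers has fewer than $J/2$ errors. The sets selected by different states differ in at least $2(J-2\nu)\ge J$ agents, so the guess for that layer is correct. By Lemma 8, this happens with probability at most $\frac13$.

Finally, $f^*-d(0)=f^*\le2N$. The costs are nonnegative, so (4) gives $R^2=\sum_i\|\nabla f_i(z_i^*)\|^2/\sigma_i\le2\kappa f^*$. ∎

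**Corollary 1.** *Let $m\ge3$, and consider randomized price methods that return $\lambda\in\mathbb D$ and succeed with probability at least $\frac12$ on every instance.*

*(a) Under Assumptions 1 and 2, reaching $f^*-d(\lambda)\le(f^*-d(0))/400$ requires $\Omega_m\big(\kappa^{1/2-1/m}B^{-2/m}/\ln^3 2\kappa\big)$ rounds.*

*(b) Under Assumption 1 with $B=1$, reaching $f^*-d(\lambda)\le\epsilon R^2$ requires $\Omega_m\big(\epsilon^{-(1/2-1/m)}/\ln^3(1/\epsilon)\big)$ rounds as $\epsilon\to0$.*

*Proof.* One more round produces $z(\lambda)$, and $\|z(\lambda)-z^*\|^2_\sigma\le2(f^*-d(\lambda))$ by Lemma 1. The hypothesis of Theorem 3 can be written as
$$
\kappa\ge C_m\big(TB^{2/m}\big)^{\frac{2m}{m-2}}\ln^6(2BT).
$$
Whenever the bound in (a) is nontrivial, $B$ and the relevant $T$ are at most $\kappa^{m}$, so $\ln 2BT=\mathcal O_m(\ln2\kappa)$. Solving for $T$ gives (a). For (b), take $\kappa=1/(800\epsilon)$. ∎

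**Remark 1.** (i) On the hard instances, $\ln M=\mathcal O_m(\ln^2\kappa)$. Theorems 1 and 2 therefore match Corollary 1 up to powers of $\ln\kappa$ and $\ln(1/\epsilon)$. We have not determined the exact logarithmic factors.

(ii) The primal estimates of Theorem 2 are also jointly optimal. This follows from Theorem 3 and the inequality $\frac12\|z-z^*\|_\sigma^2\le f(z)-f^*+R\operatorname{dist}_\sigma(z,X)$, which holds for every $z$.

## 6 Distributed implementation

Algorithm (DCP) sends individual prices to the agents, whereas the methods of [1] evaluate $z(\lambda)$ at a common multiplier. On sparse networks the two kinds of query are equivalent up to a constant factor.

Suppose that each agent occurs in at most $d_1$ constraints and each constraint involves at most $d_2$ agents. These numbers describe the degree of separability in the sense of [1]. Greedy coloring divides the agents into at most $d_1d_2$ classes such that agents in the same class share no constraint.

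Every price sent to agent $i$ lies in the range of $G_i^T$. It therefore equals $p_i(\lambda)$ for some $\lambda$ supported on the constraints of that agent. Within a class these supports are disjoint, so a single vector $\lambda$, not necessarily in $\mathbb D$, realizes all the prices of the class. A round with $B=1$ thus costs at most $d_1d_2$ evaluations of $z(\lambda)$ and the local costs. The instances of Theorem 3 have $d_1\le m$ and $d_2\le3$. Hence our exponents are also optimal for methods that use common multipliers on networks of bounded degree.

The agents perform only the usual inner minimization of dual decomposition. Unlike the methods of [1], however, Algorithm (DCP) needs either a coordinator or a broadcast channel through which the agents simulate one. Its master problems are explicit concave programs over $M|\mathcal E|=\mathcal O_m(M(\kappa M)^{m+1})$ weights. Our results concern the number of rounds, and it remains open whether the same exponents can be reached with a master problem of nearly linear size.
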